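\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Sharp asymptotics for the Pareto front of a monotone gene response to random stress patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A gene that responds monotonically to two signals cannot follow an irregular pattern of stress. We determine how well it can do on an $n\times n$ grid of environments, in each of which expression must be maximized or minimized independently with equal probability. There is a constant $\kappa>0$ such that, in probability, the $\ell_1$ distance from the ideal point to the Pareto front is $n^2/2-(\kappa+o(1))\,n(\ln n)^{3/4}$, and the squared Euclidean distance is $n^2/4-(\kappa^2/35+o(1))(\ln n)^{7/2}$. The rescaled trade-off between total expression and fitness converges to an explicit curve, and the optimal expression domains are asymptotically bounded by hyperbolas. The constant $\kappa$ is defined by a limit, which we do not evaluate. The same constant gives the exact asymptotics of random up-right matching, whose order was found in the 1980s. It also gives the statistical dimension of isotonic regression on the $n\times n$ grid, which is asymptotic to $\frac{4}{35}\kappa^2(\ln n)^{7/2}$.
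\end{abstract}

\end{frontmatter}

\section{Introduction}

A gene that is useful in some environments and costly in others can be regulated only as well as the available signals allow. \citet{Nghe} expressed this limitation as a multi-objective problem. A monotone regulatory network orders the expression levels in the same way as the signals, and each environment asks for its own level to be either maximal or minimal. These authors gave a graph algorithm for the resulting Pareto front. Their main test case was a gradient of two signals with randomly placed stress patches, on grids of up to 81 environments.

The question behind their work is how well a constrained response can be optimized when the environments are numerous. Here we answer it asymptotically for that test case. We find the distance from the front to the ideal point, at which every objective would be met, in both the $\ell_1$ and the Euclidean norm. We also find the limiting trade-off curve and the shape of the optimal responses. The objectives are random and the feasible set is fixed, so the problem differs from that of the non-dominated points of a random sample \citep[e.g.][]{Ilienko}.

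Each of the two distances has a history in another field. The $\ell_1$ problem is the lattice form of up-right matching, which \citet{Karp} introduced in the analysis of bin packing. For $N$ random points, the expected number left unmatched has order $\sqrt N(\ln N)^{3/4}$. The lower bound is due to \citet{Shor}, and the upper bound to \citet{Leighton} and \citet{Rhee}; see also \citet{Coffman}. To our knowledge, the existence of a limiting constant has remained open. The Euclidean problem amounts to finding the statistical dimension of the cone of monotone matrices. \citet{Chatterjee} bounded it by a multiple of $(\ln n)^8$, and \citet{Han} gave a lower bound of order $(\ln n)^2$. We know of no earlier determination of the exponent.

We prove that the matching constant exists, that the exponent is $7/2$, and that one constant governs both problems. The proof rests on two transformations of the boundary of the expression domain. Rescaling the axes shows that all the fine detail of the boundary can be replaced by a reward proportional to $\int\sqrt{|dx\,dy|}$. This functional and its invariance are familiar from longest increasing subsequences \citep{Hammersley,Deuschel}. Flattening the boundary towards its chord then gives a monotonicity relation between scales, which forces convergence.

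The construction of such boundaries scale by scale goes back to \citet{Shor} and \citet{Leighton}, and was used by \citet{Ding} for the random field Ising model. The closest result we know is that of \citet{Otto}. They showed that the leading order of the minimal energy is deterministic for a curve with a quadratic slope penalty in a Brownian potential, and they also exploit Brownian scaling and a separation of scales. Their model is a linearization, whereas monotonicity is a hard constraint on the slope. Our argument treats this constraint directly and does not use their results.

Section 2 describes the model, and section 3 fixes the notation and the known facts that we need. Section 4 establishes the constant. Section 5 derives the geometry of the front, and section 6 gives the applications to matching and regression. The proofs are in the appendices.

\section{Random stress patches in gradients of two signals}

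Suppose that each of two signals has $n$ levels, ranked from the strongest to the weakest. The environments are the cells $(i,j)$ of $[n]^2$, where $[n]=\{1,\dots,n\}$. If both signals activate the gene, its expression level $g_{ij}\in[0,1]$ is nonincreasing in $i$ and in $j$. Following \citet{Nghe}, we regard all such arrays as feasible, and write $\Omega_n$ for the polytope that they form.

Put $\xi_{ij}=1$ where a stress is present and $g_{ij}$ is to be maximized, and $\xi_{ij}=-1$ where $g_{ij}$ is to be minimized. A response is Pareto optimal if no other feasible response is at least as good in every environment. The ideal point has coordinates $z_{ij}=(1+\xi_{ij})/2$. By \emph{random stress patches} we mean that the signs $\xi_{ij}$ are independent and uniform.

A feasible point nearest to $z$ in the $\ell_1$ or the Euclidean norm is Pareto optimal, since a point dominating it would be nearer. Such points are the compromise solutions of \citet{Yu}. In the $\ell_1$ norm,
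\begin{equation}
\|z-g\|_1=\sum_{i,j}z_{ij}-\langle\xi,g\rangle ,\label{eq:l1}
\end{equation}
so the nearest points maximize the additive fitness $\langle\xi,g\rangle=\sum\xi_{ij}g_{ij}$. The Euclidean norm corresponds to a quadratic loss of fitness in each environment. The unregulated response $g\equiv1/2$ is at $\ell_1$ distance $n^2/2$ and squared Euclidean distance $n^2/4$. What regulation can gain is the improvement on these two values.

\section{Notations and formulation of the problem}

\subsection{Expression domains}

A \emph{rectangle} $R$ is a product of two intervals of integers. A \emph{domain} of $R$ is a subset that is closed under decreasing either index within $R$. For a set $U$ of cells and a rectangle $R$, put
\[
S(U)=\sum_{(i,j)\in U}\xi_{ij},\qquad M(R)=\max\{S(U):U\text{ a domain of }R\},
\]
and write $M_{a,b}=M([a]\times[b])$. Every $g\in\Omega_n$ is a convex combination of indicators of domains. The best additive fitness is therefore $M_{n,n}$.

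\subsection{Random objectives}

We allow more general weights than signs. \emph{Throughout, the $\xi_{ij}$ are independent and have a fixed common law with mean $0$ and variance $1$, which is either bounded or Gaussian.} The letters $c$ and $C$ denote positive constants that may depend on this law and may change from line to line.

We use three published facts. The first consists of the concentration inequalities of Talagrand and of Borell, Sudakov and Tsirelson \citep[see][]{Ledoux}.

\begin{property}\label{conc}
If $V$ is a convex $1$-Lipschitz function of finitely many $\xi_{ij}$, then $\Pr(|V-\E V|>u)\le Ce^{-cu^2}$. If $V$ is the maximum of a continuous centred Gaussian process on a compact set, with variances at most $\sigma^2$, then $\Pr(|V-\E V|>\sigma u)\le2e^{-u^2/2}$.
\end{property}

The second is the mean central limit theorem \citep[see][]{Goldstein}.

\begin{property}\label{clt}
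If $\zeta_1,\dots,\zeta_m$ are independent and identically distributed, with mean $0$ and variance $1$, their sum can be coupled with a standard Gaussian variable $G$ so that $\E|m^{-1/2}\sum\zeta_r-G|\le m^{-1/2}\,\E|\zeta_1|^3$.
\end{property}

For the third, place $N$ independent uniform points in the unit square and give them independent uniform signs. Let $Y_N$ be the largest sum of signs in a set that is closed under decreasing either coordinate. The up-right matching theorem \citep{Shor,Rhee,Leighton} is equivalent to the following statement, as recalled in section~\ref{sec:matching}.

\begin{property}\label{order}
For all large $N$, $\ c\sqrt N(\ln N)^{3/4}\le\E Y_N\le C\sqrt N(\ln N)^{3/4}$.
\end{property}

\subsection{Path representation of the problem}

\noindent\textit{\textbf{Paths}} --- For points $p=(x,y)$ and $q=(x',y')$ of the unit square, write $p\to q$ if $x\le x'$ and $y\ge y'$. A \emph{$K$-path} $\gamma$ is a polygonal line $p_0\to p_1\to\dots\to p_K$, where vertices may be repeated. Unless other endpoints are specified, it runs from $(0,1)$ to $(1,0)$.

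\medskip
\noindent\textit{\textbf{Length}} --- Put $\ell(p,q)=\sqrt{(x'-x)(y-y')}$ and $\ell(\gamma)=\sum_r\ell(p_{r-1},p_r)$. By the Cauchy--Schwarz inequality $\ell(\gamma)\le1$, with equality for the straight path.

\medskip
\noindent\textit{\textbf{Score}} --- Let $Z(p,q)$ be the integral of planar white noise over the trapezoid between the segment $pq$ and the horizontal axis. The score $Z(\gamma)=\sum_rZ(p_{r-1},p_r)$ is the total noise below $\gamma$.

Moving the coordinates of $p$ and $q$ by at most $\delta$ changes the trapezoid by a set of area at most $C\delta$. By Kolmogorov's continuity theorem, the Gaussian process $Z(p,q)$ has a continuous version, which we use. The largest change $\omega(\delta)$ of $Z(p,q)$ under such moves, over all segments, satisfies
\begin{equation}
\E\,\omega(\delta)\le C\delta^{1/3}.\label{eq:modulus}
\end{equation}

\medskip
\noindent\textit{\textbf{Optimal scores}} --- For $\lambda\ge0$, with maxima over all $K$-paths, define
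\[
f(K)=\E\max_\gamma Z(\gamma),\qquad
\Psi_K(\lambda)=\E\max_\gamma\big[Z(\gamma)-\lambda(1-\ell(\gamma))\big].
\]
The function $f$ is nondecreasing, and
\begin{equation}
f(1)=0,\qquad 0\le\Psi_K(\lambda)\le f(K)\le CK.\label{eq:trivial}
\end{equation}

\section{Resolution by coarse-graining of the expression boundary}

\subsection{Relations between scales}

A $KJ$-path is a $K$-path in which every segment has been refined into a $J$-path. The first lemma says that the refinements act like a deterministic reward $f(J)$ per unit of length.

\begin{lemma}\label{recursion}
For all positive integers $K,J$ with $KJ\ge2$,
\[
\big|f(KJ)-f(J)-\Psi_K(f(J))\big|\le C\sqrt{\ln(KJ)}.
\]
\end{lemma}

The second compares different values of the reward, with no error term.

\begin{lemma}\label{monotone}
For every $K$, the function $\lambda\mapsto\lambda^{1/3}\Psi_K(\lambda)$ is nondecreasing on $[0,\infty)$.
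\end{lemma}

Together these make $f^{4/3}$ approximately a convex function of $\ln K$. The error in Lemma~\ref{recursion} is affordable because its exponent $1/2$ is smaller than $3/4$. Both lemmas are proved in \ref{app:scales}.

\subsection{The limiting constant}

The function $f$ also describes the discrete problems.

\begin{lemma}\label{transfer}
For $b\ge a\ge16$,
\[
\big|\E M_{a,b}/\sqrt{ab}-f(a)\big|\le C\sqrt{\ln a}\,\ln\ln a .
\]
For large $N$, the same bound holds for $|\E Y_N/\sqrt N-f(a)|$ with $a=\lfloor\sqrt{N/\ln N}\rfloor$.
\end{lemma}

\begin{theorem}\label{main}
The limit $\kappa=\lim_{K\to\infty}f(K)/(\ln K)^{3/4}$ exists, and $0<\kappa<\infty$. For independent, identically distributed weights with mean $0$ and variance $1$, bounded or Gaussian,
\[
\E M_{a,b}=(\kappa+o(1))\sqrt{ab}\,(\ln a)^{3/4}
\]
as $a\to\infty$, uniformly in $b\ge a$.
\end{theorem}

The proofs are in \ref{app:transfer} and \ref{app:main}. Since $M(R)$ is convex and $\sqrt{|R|}$-Lipschitz in the weights, Property~\ref{conc} shows that the same asymptotic holds in probability for $M_{a,b}$ itself.

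\section{Geometry of the Pareto front}

\subsection{The trade-off curve and the optimal domains}

Now charge an additional cost $\eta$ per unit of expression, so that a domain has fitness $S(U)-\eta|U|$. For random stress patches and $|\eta|<1$, each coefficient $\xi_{ij}-\eta$ has the sign of $\xi_{ij}$, so the maximizers are Pareto optimal. A related quantity is the best fitness at a given mean expression level,
\[
T_n(\alpha)=\max\Big\{\langle\xi,g\rangle:\ g\in\Omega_n,\ \sum g_{ij}=\alpha n^2\Big\}.
\]
For real $t$, define
\[
H_t=\{(x,y)\in[0,1]^2:\ x+y+(e^{2t}-1)xy\le1\},
\]
\[
\beta(t)=\frac{t}{\sinh t},\qquad \alpha(t)=\frac{\beta(t)-e^{-t}}{2\sinh t},
\]
with $\beta(0)=1$ and $\alpha(0)=1/2$. The proof below shows that $\alpha(t)$ is the area of $H_t$, so it decreases strictly from $1$ to $0$. We write $U/n$ for the region of the unit square formed by the cells of $U$, scaled to side $1/n$.

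\begin{theorem}\label{shape}
Take weights as in Theorem~\ref{main} and fix $t\in\mathbb R$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] $T_n(\alpha(t))\big/\big(n(\ln n)^{3/4}\big)\to\kappa\,\beta(t)$.
\item[(ii)] Let $\eta_n=\kappa\sinh(t)\,(\ln n)^{3/4}/n$, and let $U_n$ be any domain of $[n]^2$ that maximizes $S(U)-\eta_n|U|$. Then the area of the symmetric difference of $U_n/n$ and $H_t$ tends to $0$.
\end{enumerate}
\end{theorem}

The optimal boundary is thus deterministic on the scale of the gradient. It is the antidiagonal when cost and benefit are balanced, and an arc of a hyperbola when $t\ne0$. The proof is in \ref{app:shape}.

\subsection{Distance to the ideal point}

Let $\mathcal C_n$ be the cone of all real $n\times n$ arrays that are nonincreasing in both indices, and let $\Pi_n$ be the Euclidean projection of $\xi$ onto $\mathcal C_n$.

\begin{theorem}\label{euclid}
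For weights as in Theorem~\ref{main}, both in expectation and in probability,
\[
\|\Pi_n\|_2^2=\Big(\frac{4\kappa^2}{35}+o(1)\Big)(\ln n)^{7/2}.
\]
\end{theorem}

The exponent has a simple origin. Cutting both axes at geometrically spaced positions produces of the order of $(\ln n)^2$ blocks. By Theorem~\ref{main}, a typical block contributes of the order of $(\ln n)^{3/2}$. The proof, in \ref{app:euclid}, constructs a response and a dual bound whose constants agree.

\begin{corollary}\label{ideal}
For random stress patches on $[n]^2$, let $d_1$ and $d_2$ be the $\ell_1$ and Euclidean distances from the ideal point to the Pareto front. In probability,
\[
d_1=\frac{n^2}{2}-(\kappa+o(1))\,n(\ln n)^{3/4},\qquad
d_2^2=\frac{n^2}{4}-\Big(\frac{\kappa^2}{35}+o(1)\Big)(\ln n)^{7/2}.
\]
\end{corollary}

The first formula follows from (\ref{eq:l1}) and Theorem~\ref{main}, because $\sum z_{ij}$ has mean $n^2/2$ and standard deviation $n/2$. For the second, $\mathcal C_n$ is invariant under the addition of constants, so the projection of $z$ onto it is $(1+\Pi_n)/2$. This array lies in $\Omega_n$, since otherwise truncating it to $[0,1]$ would bring it nearer to $z$. Hence $4d_2^2=\|\xi-\Pi_n\|_2^2=n^2-\|\Pi_n\|_2^2$.

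\section{Applications}

\subsection{Up-right matching}\label{sec:matching}

Among $N$ uniform points with independent uniform signs, match as many negative points as possible to distinct positive points above and to the right of them. By the deficiency form of Hall's theorem, exactly $Y_N$ positive points remain unmatched. The number of unmatched negative points has the same law. In Lemma~\ref{transfer} we have $\ln a\sim\frac12\ln N$, so Theorem~\ref{main} gives the following.

\begin{corollary}
The expected number of points left unmatched by a maximum up-right matching of $N$ such points is $(2^{1/4}\kappa+o(1))\sqrt N(\ln N)^{3/4}$.
\end{corollary}

\subsection{Isotonic regression}

For Gaussian weights, $\E\|\Pi_n\|_2^2$ is by definition the statistical dimension of $\mathcal C_n$. It is the total squared risk of least squares isotonic regression when the true matrix is constant. It also equals the expected dimension of the smallest face of $\mathcal C_n$ containing $\Pi_n$ \citep{Meyer,Amelunxen}. That dimension is the number of maximal connected sets of cells on which $\Pi_n$ is constant, which are the aggregates of \citet{Nghe}.

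\begin{corollary}
For standard Gaussian noise on the $n\times n$ grid, the statistical dimension, the total risk at a constant matrix and the expected number of aggregates of $\Pi_n$ are all asymptotic to $\frac4{35}\kappa^2(\ln n)^{7/2}$.
\end{corollary}

\section{Discussion and conclusion}

With two signals and independent stress patches, a single constant determines what monotone regulation can gain, for both additive and quadratic fitness. The two optima are very different. Additive fitness selects an on--off response with one boundary across the gradient. The quadratic gain is achieved by a graded response, and is collected at all scales near the two corners where both signals are extreme.

The proof gives neither a numerical value for $\kappa$ nor a rate of convergence. Since the natural large parameter is $\ln n$, the formulas should not be read as approximations for small grids. The method also depends on having exactly two signals, and we have not treated spatially correlated patches. It would be interesting to know whether $\kappa$ can be expressed through the energy constant of the linearized model of \citet{Otto}, and whether it has a closed form.

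\appendix

\section{Proof of the relations between scales}\label{app:scales}

Steps 1 and 2 prove Lemma~\ref{recursion}, and Step 3 proves Lemma~\ref{monotone}.

\medskip
\textbf{Step 1: the gain from refining one segment}

For $p\to q$, let $X(p,q)$ be the maximum of $Z(\gamma)-Z(p,q)$ over the $J$-paths from $p$ to $q$. These paths are the images of the $J$-paths of the unit square under the coordinatewise affine map onto the rectangle with corners $p$ and $q$. This rectangle has area $\ell(p,q)^2$. Each $Z(\gamma)-Z(p,q)$ is the integral of the noise against a function supported in the rectangle, with values in $\{-1,0,1\}$. Scaling of white noise and Property~\ref{conc} therefore give
\[
\E X(p,q)=f(J)\ell(p,q),\qquad
\Pr\big(|X(p,q)-\E X(p,q)|>u\,\ell(p,q)\big)\le2e^{-u^2/2}.
\]
If $\ell(p,q)=0$, then $X(p,q)=0$ almost surely.

Put $\delta=(KJ)^{-6}$. Let $\Gamma$ be the maximum of $|X-\E X|/\ell$ over the pairs $p\to q$ with $\ell>0$ and with all coordinates in $\delta\mathbb Z$. There are at most $(\delta^{-1}+1)^4$ such pairs, so $\E\Gamma\le C\sqrt{\ln(KJ)}$.

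For an arbitrary pair, round all coordinates down to $\delta\mathbb Z$. This preserves the relation $p\to q$. Through the affine parametrization above, it moves each coordinate of each vertex of a $J$-path by at most $\delta$. So $X$ changes by at most $(J+1)\omega(\delta)$. Also $\ell^2$ changes by at most $2\delta$, and hence $\ell$ by at most $\sqrt{2\delta}$. Almost surely, for all $p\to q$ simultaneously,
\begin{equation}
|X(p,q)-f(J)\ell(p,q)|\le\Gamma\,\ell(p,q)+\Delta,\label{eq:uniform}
\end{equation}
where $\Delta=(J+1)\omega(\delta)+\sqrt{2\delta}\,(\Gamma+f(J))$. By (\ref{eq:modulus}) and (\ref{eq:trivial}), $K\,\E\Delta\le C$.

\medskip
\textbf{Step 2: summation along a coarse path}

Keeping every $J$-th vertex of a $KJ$-path gives a $K$-path, and the $K$ segments can be refined separately. Thus
\[
f(KJ)=\E\max_{\gamma}\Big[Z(\gamma)+\sum_{r=1}^KX(p_{r-1},p_r)\Big],
\]
with the maximum over $K$-paths. By (\ref{eq:uniform}) and $\ell(\gamma)\le1$, the sum differs from $f(J)\ell(\gamma)$ by at most $\Gamma+K\Delta$, for every $\gamma$. Finally,
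\[
\E\max_\gamma[Z(\gamma)+f(J)\ell(\gamma)]=f(J)+\Psi_K(f(J)).
\]
This proves Lemma~\ref{recursion}.

\medskip
\textbf{Step 3: flattening}

Let $\gamma_0$ be the straight path. In coordinates along and across $\gamma_0$, a path $\gamma$ is the graph of a $1$-Lipschitz function $h$ that vanishes at both ends. For $0<\varepsilon\le1$, let $\gamma^\varepsilon$ be the graph of $\varepsilon h$. If $\gamma$ is a $K$-path, so is $\gamma^\varepsilon$.

The variable $Z(\gamma)-Z(\gamma_0)$ is the signed noise between the graphs of $0$ and $h$. Replacing every $h$ by $\varepsilon h$ multiplies all covariances by $\varepsilon$. As processes indexed by $\gamma$, therefore, $Z(\gamma^\varepsilon)-Z(\gamma_0)$ and $\sqrt\varepsilon\,(Z(\gamma)-Z(\gamma_0))$ have the same law.

Write the absolute horizontal and vertical increments of the $r$-th segment as $\tau_r(1+s_r)$ and $\tau_r(1-s_r)$, where $|s_r|\le1$ and $\sum\tau_r=1$. Then
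\[
1-\ell(\gamma)=\sum_r\tau_r\Big(1-\sqrt{1-s_r^2}\Big).
\]
Flattening keeps $\tau_r$ and replaces $s_r$ by $\varepsilon s_r$. The function $v\mapsto1-\sqrt{1-v}$ is convex and vanishes at $0$, so $1-\ell(\gamma^\varepsilon)\le\varepsilon^2(1-\ell(\gamma))$.

Restrict the maximum in $\Psi_K(\varepsilon^{-3/2}\lambda)$ to the paths $\gamma^\varepsilon$. Since $\E Z(\gamma_0)=0$, we obtain
\[
\Psi_K(\varepsilon^{-3/2}\lambda)\ge\E\max_\gamma\big[\sqrt\varepsilon\,Z(\gamma)-\sqrt\varepsilon\,\lambda(1-\ell(\gamma))\big]=\sqrt\varepsilon\,\Psi_K(\lambda).
\]
Multiplying by $(\varepsilon^{-3/2}\lambda)^{1/3}$ proves Lemma~\ref{monotone} on $(0,\infty)$. It extends to $\lambda=0$ because $\Psi_K\ge0$. \qed

\section{Proof of the comparison with discrete environments}\label{app:transfer}

We prove Lemma~\ref{transfer} in four steps. Step 1 treats Gaussian weights on nearly square grids, and Step 2 changes the law. Steps 3 and 4 treat elongated grids and random points.

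Put $L=\ln a$. We use the following consequence of Jensen's inequality. If $\theta>0$ and $\E e^{\pm\theta V_r}\le e^\psi$ for $r=1,\dots,m$, then
\begin{equation}
\E\max_r|V_r|\le(\ln(2m)+\psi)/\theta.\label{eq:max}
\end{equation}

\medskip
\textbf{Step 1: Gaussian weights}

We claim that, for Gaussian weights and $a\le a'\le2a$,
\begin{equation}
\big|\E M_{a,a'}/\sqrt{aa'}-f(a)\big|\le C\sqrt L.\label{eq:gauss}
\end{equation}
Divide the unit square into $a\times a'$ equal cells, and take as weights $\sqrt{aa'}$ times the noise in each cell. The boundary of a domain is a $(2a+1)$-path. By Lemma~\ref{recursion} and (\ref{eq:trivial}),
\[
\E M_{a,a'}/\sqrt{aa'}\le f(3a)\le f(a)+f(3)+C\sqrt L .
\]

Conversely, round the vertices of an $a$-path down to $a^{-6}\mathbb Z^2$. Its score changes by at most $a\,\omega(a^{-6})$, which has bounded expectation. There are at most $e^{CaL}$ rounded paths. With each of them associate the domain formed by the cells entirely below it. The rest of the region below the path lies in at most $a+a'$ cells, so its noise has variance at most $2/a$. By (\ref{eq:max}), the largest of these remainders has expectation at most $C\sqrt L$. This proves (\ref{eq:gauss}).

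\medskip
\textbf{Step 2: change of law}

Let $\zeta_{ij}$, $i,j\ge1$, be independent and identically distributed, with mean $0$ and variance $1$. Their law may depend on $a$. Assume that
\begin{equation}
\E e^{\theta\zeta_{ij}}\le e^{C_0\theta^2}\quad\text{for }|\theta|\le\sqrt L.\label{eq:mgf}
\end{equation}
We construct independent standard Gaussian variables $G_{ij}$ such that
\begin{equation}
\E\max_U\Big|\sum_{(i,j)\in U}(\zeta_{ij}-G_{ij})\Big|\le Ca\sqrt L\,\ln L,\label{eq:coupling}
\end{equation}
where $U$ ranges over the domains of $[2a]^2$ and $C$ depends only on $C_0$.

Let $B$ be the power of two in $[L^4,2L^4)$. On each dyadic square of side $B$, use Property~\ref{clt} to couple the two sums, and then sample the Gaussian entries given their sum. Do this independently on different squares. On one such square, $D=B^{-1}\sum(\zeta_{ij}-G_{ij})$ satisfies $\E D=0$ and $\E|D|\le C/B$. By (\ref{eq:mgf}) and the Cauchy--Schwarz inequality, $\E e^{|D|/2}\le C$. Hence, for $|\theta|\le1/8$,
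\begin{align*}
\E e^{\theta D}&\le1+\theta^2\,\E\big[D^2e^{|D|/8}\big]\\
&\le1+\theta^2(\E|D|)^{1/2}\big(\E|D|^3e^{|D|/4}\big)^{1/2}\le e^{C\theta^2/L^2}.
\end{align*}

Let $e_s$ be the expected maximum of $|\sum_Q(\zeta_{ij}-G_{ij})|$ over the dyadic squares $Q\subseteq[2a]^2$ of side $s$. Applying (\ref{eq:max}) to each array separately, with $\theta=\sqrt L/s$, gives $e_s\le Cs\sqrt L$.

If $s\ge8L^{3/2}B$, the sum over $Q$ is $B$ times a sum of $(s/B)^2$ independent copies of $D$. Applying (\ref{eq:max}) to the latter sums, with $\theta=L^{3/2}B/s$, gives the better bound $e_s\le Cs/\sqrt L$.

Partition a domain $U$ into the maximal dyadic squares that it contains. The parent of such a square meets both $U$ and its complement. Each diagonal of the grid of squares of side $2s$ contains at most one such parent, because the squares preceding one that meets $U$ lie inside $U$. The partition therefore has at most $Ca/s$ squares of side $s$.

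The left side of (\ref{eq:coupling}) is thus at most $Ca\sum_se_s/s$, summed over the powers of two up to $2a$. There are $O(\ln L)$ values of $s$ below $8L^{3/2}B$ and $O(L)$ other values. The two bounds on $e_s$ give (\ref{eq:coupling}).

\medskip
\textbf{Step 3: elongated grids}

Put $d=\lfloor b/a\rfloor$ and $a'=\lfloor b/d\rfloor$. Then $a\le a'\le2a$ and $b(1-1/a)\le a'd\le b$. Split each of the $a$ columns into $a'$ runs of $d$ cells and a shorter remainder. The sums over the runs, divided by $\sqrt d$, form an $a\times a'$ array. It satisfies (\ref{eq:mgf}), because bounded or Gaussian centred weights are sub-Gaussian.

Round the height of each column of a domain down to a multiple of $d$. This removes from each column an initial part of one run or remainder. By Doob's inequality, the largest absolute partial sum in a given run or remainder exceeds $u\sqrt d$ with probability at most $2e^{-cu^2}$. The maximum over all of them has expectation at most $C\sqrt{dL}$. So rounding changes the expected optimum by at most $Ca\sqrt{dL}\le C\sqrt{abL}$. With Steps 1 and 2, this gives
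\[
\E M_{a,b}=\sqrt{aa'd}\,f(a)+O\big(\sqrt{abL}\,\ln L\big).
\]
Since $f(a)\le Ca$, replacing $a'd$ by $b$ costs only $O(\sqrt{ab})$. This proves the first assertion of the lemma.

\medskip
\textbf{Step 4: random points}

Adding a point changes $Y_N$ by at most $1$. Replacing $N$ by a Poisson number of mean $N$ therefore changes the expectation by at most $\sqrt N$.

Divide the square into $a\times a$ cells. The mean number of points in a cell is $\mu=N/a^2$, with $\ln N\le\mu\le C\ln N$. The sums of signs in the cells, divided by $\sqrt\mu$, are independent, with mean $0$ and variance $1$. Their moment generating function is $\exp[\mu(\cosh(\theta/\sqrt\mu)-1)]$, which is at most $e^{\theta^2}$ for $|\theta|\le\sqrt\mu$. So (\ref{eq:mgf}) holds.

A set closed under decreasing coordinates consists of a domain of whole cells and of parts of at most $2a$ other cells. By (\ref{eq:max}), the fullest cell has $O(\ln N)$ points in expectation. The partial cells thus contribute $O(a\ln N)=O(\sqrt{NL})$. Steps 1 and 2 now give $\E Y_N=\sqrt N\,(f(a)+O(\sqrt L\ln L))$. \qed

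\section{Proof of the existence of the constant}\label{app:main}

By Lemma~\ref{transfer}, it suffices to prove the first assertion of Theorem~\ref{main}. That lemma and Property~\ref{order} show that $f(a)$ has order $(\ln a)^{3/4}$ for large $a$. Hence
\[
\rho(s)=f(2^s)^{4/3}/s,\qquad s=1,2,\dots,
\]
is bounded above, and is bounded away from $0$ for large $s$. We first show that $\rho$ is close to the mean of a nondecreasing sequence, and then that it converges.

\medskip
\textbf{Step 1: a mean of nondecreasing terms}

Fix positive integers $k$ and $m$, and put
\[
F_i=f(2^{ik}),\qquad A_i=F_i^{1/3}\,\Psi_{2^k}(F_i).
\]
The sequence $F_i$ is nondecreasing, with $F_0=0$. By Lemma~\ref{monotone}, the sequence $A_i$ is nondecreasing too. For $i<m$, Lemma~\ref{recursion} gives
\begin{equation}
|F_{i+1}-F_i-\Psi_{2^k}(F_i)|\le C(mk)^{1/2}.\label{eq:step}
\end{equation}
Since $F_m^{1/3}\le C(mk)^{1/4}$, it follows that
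\[
\Big|\sum_{i<m}A_i-\sum_{i<m}F_i^{1/3}(F_{i+1}-F_i)\Big|\le Cm(mk)^{3/4}.
\]

The second sum is a lower Riemann sum for $\int_0^{F_m}v^{1/3}\,dv=\frac34F_m^{4/3}$. It differs from the integral by at most $F_m^{1/3}\max_{i<m}(F_{i+1}-F_i)$. By (\ref{eq:step}) and (\ref{eq:trivial}), every increment is at most $Ck^{3/4}+C(mk)^{1/2}$. Dividing by $mk$, we obtain
\begin{equation}
\frac34\,\rho(mk)=\frac1{mk}\sum_{i<m}A_i+O\big(m^{-3/4}+m(mk)^{-1/4}\big),\label{eq:cesaro}
\end{equation}
with an absolute implied constant. For fixed $k$, the first term on the right is nondecreasing in $m$.

\medskip
\textbf{Step 2: summable errors}

For $j\ge1$, put $m_j=2^{\lfloor j/7\rfloor}$ and $k_j=2^j/m_j$. If $k=k_j$ and $m_j\le m\le2m_j$, both errors in (\ref{eq:cesaro}) are $O(2^{-3j/28})$. Therefore
\begin{equation}
\rho(m'k_j)\ge\rho(mk_j)-C2^{-j/10}\qquad(m_j\le m\le m'\le2m_j).\label{eq:almost}
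\end{equation}
In particular $\rho(2^{j+1})\ge\rho(2^j)-C2^{-j/10}$. The errors are summable and the sequence is bounded, so $\rho(2^j)$ has a limit $\rho_\infty\in(0,\infty)$.

By (\ref{eq:almost}), at every multiple of $k_j$ in $[2^j,2^{j+1}]$ the value of $\rho$ lies between $\rho(2^j)-o(1)$ and $\rho(2^{j+1})+o(1)$. The ratio of consecutive multiples tends to $1$, and $f$ is nondecreasing. It follows that $f(K)^{4/3}/\log_2K\to\rho_\infty$ along all integers $K$. This proves Theorem~\ref{main}, with $\kappa=(\rho_\infty/\ln2)^{3/4}$. \qed

\section{Proof of the limit shape}\label{app:shape}

Step 1 gives bounds for all rectangles at once, which are used again in \ref{app:euclid}. Step 2 solves a deterministic problem, and Steps 3 and 4 deduce Theorem~\ref{shape}. From now on, $L=\ln n$.

\medskip
\textbf{Step 1: uniform bounds}

There are at most $n^4$ rectangles in $[n]^2$. By Property~\ref{conc}, with probability at least $1-n^{-10}$ they all satisfy
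\begin{equation}
|S(R)|\le C\sqrt{|R|L},\qquad |M(R)-\E M(R)|\le C\sqrt{|R|L}.\label{eq:event}
\end{equation}
Moreover, for every $\varepsilon>0$ and all $a,b\ge1$,
\begin{equation}
\E M_{a,b}\le\sqrt{ab}\,\big[(\kappa+\varepsilon)(\ln\min(a,b))^{3/4}+C_\varepsilon\big].\label{eq:allrect}
\end{equation}
To see this, suppose by symmetry that $a\le b$. For large $a$, apply Theorem~\ref{main}. For bounded $a$, optimizing each column separately gives $\E M_{a,b}\le2a\sqrt b$ by Doob's inequality.

\medskip
\textbf{Step 2: the deterministic problem}

Constants may now depend on $t$. Let $\gamma=(x(s),y(s))$ be a piecewise smooth monotone curve from $(0,1)$ to $(1,0)$. Put $\ell(\gamma)=\int\sqrt{\dot x|\dot y|}\,ds$, which agrees with the definition for paths. The area below $\gamma$ is $\mathcal A(\gamma)=\int x|\dot y|\,ds$. Define
\[
\mathcal V(\gamma)=\ell(\gamma)-\sinh(t)\mathcal A(\gamma),\qquad w(x)=\frac1{e^{-t}+2x\sinh t}.
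\]
The function $w$ is positive and continuous on $[0,1]$, and $\int_0^1w=\beta(t)$. Expanding the square shows that
\begin{equation}
\mathcal V(\gamma)=\mathcal V^*-\frac12\int\Big(\sqrt{w\dot x}-\sqrt{|\dot y|/w}\Big)^2ds,
\qquad \mathcal V^*=\frac{\beta(t)+e^{-t}}2.\label{eq:square}
\end{equation}

The upper boundary of $H_t$ is the graph of $y_t(x)=(1-x)/(1+(e^{2t}-1)x)$, which satisfies $y_t'=-w^2$. For this curve the integral in (\ref{eq:square}) vanishes and the length is $\beta(t)$. Solving (\ref{eq:square}) for the area gives $\alpha(t)$. Thus $\mathcal V^*=\beta(t)-\sinh(t)\alpha(t)$ is the maximum of $\mathcal V$.

Along any curve, the derivative of $y-y_t(x)$ is $w^2\dot x-|\dot y|$. Factoring this difference of squares and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\max_s|y(s)-y_t(x(s))|\le C\sqrt{\mathcal V^*-\mathcal V(\gamma)}.\label{eq:stable}
\end{equation}

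\medskip
\textbf{Step 3: the optimal domains}

Work on the event (\ref{eq:event}), fix $K$, and put
\[
\mathcal F(U)=\frac{S(U)}{\kappa nL^{3/4}}-\sinh(t)\frac{|U|}{n^2}.
\]
The domains $U_n$ of the theorem are the maximizers of $\mathcal F$.

The boundary of a domain $U$ is a lattice path of $2n$ steps from $(0,n)$ to $(n,0)$. Cut it into $K$ pieces whose lengths differ by at most one. Their endpoints span rectangles $R_1,\dots,R_K$ and, after scaling, define a $K$-path $\gamma_U$. The domain $U$ is the disjoint union of a domain of each $R_r$ and of the $K$ rectangles beneath the $R_r$. By (\ref{eq:event}) and (\ref{eq:allrect}), uniformly in $U$,
\[
S(U)\le\kappa nL^{3/4}\big(\ell(\gamma_U)+o(1)\big).
\]
For large $n$, the region below $\gamma_U$ differs from $U/n$ by a set of area at most $\sum|R_r|/n^2\le2/K$. Hence
\begin{equation}
\mathcal F(U)\le\mathcal V(\gamma_U)+C/K+o(1).\label{eq:upperF}
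\end{equation}

For a lower bound, let $\gamma^{(K)}$ be the path through the points $(r/K,y_t(r/K))$. Scale it by $n$ and round its vertices to the lattice. Each of the $K$ rectangles spanned by its segments has both sides of order $n$. Choose an optimal domain in each, and add the rectangles beneath them. By Theorem~\ref{main} and (\ref{eq:event}), the resulting domain has $\mathcal F\ge\mathcal V(\gamma^{(K)})-C/K-o(1)$.

As $K\to\infty$, $\mathcal V(\gamma^{(K)})\to\mathcal V^*$. Together with (\ref{eq:upperF}), this shows that $\max\mathcal F\to\mathcal V^*$. For a maximizer, (\ref{eq:upperF}) then gives $\mathcal V^*-\mathcal V(\gamma_{U_n})\le C/K+o(1)$. By (\ref{eq:stable}), the symmetric difference of $U_n/n$ and $H_t$ has area at most $C/\sqrt K+o(1)$. Since $K$ is arbitrary, (ii) follows. We also obtain
\begin{equation}
|U_n|/n^2\to\alpha(t),\qquad S(U_n)/(\kappa nL^{3/4})\to\beta(t).\label{eq:pair}
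\end{equation}

\medskip
\textbf{Step 4: the trade-off curve}

Every feasible response is a convex combination of indicators of domains. So
\[
\frac{T_n(\alpha(t))}{\kappa nL^{3/4}}\le\max\mathcal F+\sinh(t)\alpha(t)\to\beta(t).
\]
Conversely, apply (\ref{eq:pair}) at $t-\varepsilon$ and $t+\varepsilon$. As $\alpha$ is strictly decreasing, for large $n$ a convex combination of the two optimal indicators has mean exactly $\alpha(t)$. Its fitness, divided by $\kappa nL^{3/4}$, is at least $\min\{\beta(t-\varepsilon),\beta(t+\varepsilon)\}-o(1)$. Letting $\varepsilon\to0$ proves (i). \qed

\section{Proof of the Euclidean asymptotics}\label{app:euclid}

Step 1 separates the two corners of the grid. Step 2 bounds the contribution of one corner from above, and Step 3 constructs a response that attains the bound. We use
\begin{equation}
\int_0^L\!\!\int_0^L\min(u,v)^{3/2}\,du\,dv=\frac8{35}L^{7/2}.\label{eq:integral}
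\end{equation}

\medskip
\textbf{Step 1: reduction to one corner}

For the projection onto a closed convex cone,
\[
\|\Pi_n\|_2=\max_{g\in\mathcal C_n,\ \|g\|_2\le1}\langle\xi,g\rangle,\qquad
\|\Pi_n\|_2^2=\max_{g\in\mathcal C_n}\big(2\langle\xi,g\rangle-\|g\|_2^2\big).
\]
The first formula and Property~\ref{conc} show that $\|\Pi_n\|_2$ has bounded variance. It therefore suffices to prove Theorem~\ref{euclid} in expectation.

Let $V(\xi)$ be the second maximum restricted to $g\ge0$, and put $\xi^*_{ij}=-\xi_{n+1-i,n+1-j}$. The array $\xi^*$ also satisfies our assumptions. Splitting $g$ into its positive and negative parts gives $\|\Pi_n\|_2^2\le V(\xi)+V(\xi^*)$.

\medskip
\textbf{Step 2: a dual bound}

Fix $\varepsilon\in(0,1)$ and put $\varphi(i,j)=(\ln\min(i,j))^{3/4}$. We claim that, on the event (\ref{eq:event}), every domain $U$ satisfies
\begin{equation}
S(U)\le\sum_{(i,j)\in U}h_{ij},\qquad
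h_{ij}=\frac{\frac12(1+\varepsilon)(\kappa+\varepsilon)\varphi(i,j)+C_\varepsilon\sqrt L}{\sqrt{ij}}.\label{eq:dual}
\end{equation}

Cut $[n]$ into the intervals $(n_r,n_{r+1}]\cap[n]$, where $n_0=0$ and $n_{r+1}=\lfloor(1+\varepsilon)n_r\rfloor+1$. Call the products of two intervals \emph{blocks}. If $(i_0,j_0)$ is the first cell of a block $Q$, its sides are at most $i_0$ and $j_0$ respectively. Its cells satisfy $i_0\le i\le(1+\varepsilon)i_0$ and $j_0\le j\le(1+\varepsilon)j_0$.

Suppose that $Q$ meets $U$. Call a column or a row of $Q$ \emph{partial} if $U$ contains some but not all of its cells. Let there be $a$ partial columns and $b$ partial rows, and let $R$ be the rectangle in which they cross. The set $U\cap Q$ is the disjoint union of a domain of $R$ and at most two rectangles, which make up the full rows and columns. By (\ref{eq:event}) and (\ref{eq:allrect}),
\begin{equation}
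S(U\cap Q)\le(\kappa+\varepsilon)\varphi(i_0,j_0)\sqrt{ab}+C_\varepsilon\sqrt{Li_0j_0}.\label{eq:block}
\end{equation}

We sum the second term first. The cells with $i_0/2\le i\le i_0$ and $j_0/2\le j\le j_0$ all lie in $U$. The sum of $(ij)^{-1/2}$ over them is at least $\sqrt{i_0j_0}/4$. Since the $n_r$ grow geometrically, each cell is used in this way by $O_\varepsilon(1)$ blocks. The second terms thus total at most $C_\varepsilon\sqrt L\sum_U(ij)^{-1/2}$.

For the first term, let $u_i$ be the height of column $i$ of $U$, and let $v_j$ be the length of row $j$. Define $P(i,u)=\varphi(i,u)\sqrt{u/i}$ for $u\ge1$, and $P(i,0)=0$. If column $i$ is partial in $Q$, then $(i,u_i)\in Q$. Likewise $(v_j,j)\in Q$ for a partial row. The inequality $2\sqrt{ab}\le a\sqrt{j_0/i_0}+b\sqrt{i_0/j_0}$ therefore gives
\[
\varphi(i_0,j_0)\sqrt{ab}\le\frac{1+\varepsilon}2\Big(\sum_{i\text{ partial}}P(i,u_i)+\sum_{j\text{ partial}}P(j,v_j)\Big).
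\]
Each column and each row of the grid is partial in at most one block.

Now $\sqrt j-\sqrt{j-1}\le(\frac12+C/j)/\sqrt j$ and $\varphi(i,j)\le j$. Also $\varphi(i,j)-\varphi(i,j-1)\le C/j$ for $j\ge2$, and $P(i,1)=0$. Hence, for all $i,j\ge1$,
\[
P(i,j)-P(i,j-1)\le\frac{\frac12\varphi(i,j)+C}{\sqrt{ij}}.
\]
By telescoping along columns and along rows, each of $\sum_iP(i,u_i)$ and $\sum_jP(j,v_j)$ is at most $\sum_U(\frac12\varphi(i,j)+C)/\sqrt{ij}$. Summing (\ref{eq:block}) over the blocks that meet $U$ proves (\ref{eq:dual}).

A nonnegative $g\in\mathcal C_n$ is a nonnegative combination of indicators of domains. So (\ref{eq:dual}) gives $\langle\xi,g\rangle\le\langle h,g\rangle$, and hence $V(\xi)\le\|h\|_2^2$. The array $\sqrt{L/(ij)}$ has squared norm $O(L^3)$. By (\ref{eq:integral}), $\sum\varphi(i,j)^2/(ij)\sim\frac8{35}L^{7/2}$.

Outside the event (\ref{eq:event}) we use $V(\xi)\le\|\xi\|_2^2$, which contributes $o(1)$ to the expectation by the Cauchy--Schwarz inequality. Letting $n\to\infty$ and then $\varepsilon\to0$,
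\[
\limsup_{n\to\infty}\frac{\E V(\xi)}{L^{7/2}}\le\frac{\kappa^2}4\cdot\frac8{35}=\frac{2\kappa^2}{35}.
\]
The same holds for $\xi^*$, which proves the upper bound in Theorem~\ref{euclid}.

\medskip
\textbf{Step 3: a response attaining the bound}

Fix a real number $q>1$. Put $x_r=\lfloor q^r\rfloor-1$, and let $m$ be the largest integer with $x_m\le n/2$. Then $m\ln q\sim L$. For $0\le r,s<m$, consider the possibly empty rectangles $Q_{rs}=(x_r,x_{r+1}]\times(x_s,x_{s+1}]$. For all $r,s\ge0$, define
\[
A_{rs}=\frac\kappa2\big[(\min(r,s)+\sqrt L)\ln q\big]^{3/4}q^{-(r+s)/2},\qquad
A'_{rs}=\max(A_{r+1,s},A_{r,s+1}).
\]
Uniformly in $r$ and $s$, $A'_{rs}/A_{rs}\to q^{-1/2}$. In particular $A'_{rs}<A_{rs}$ for large $n$.

In each $Q_{rs}$, choose a domain attaining $M(Q_{rs})$. Let $g$ equal $A_{rs}$ on this domain and $A'_{rs}$ on the rest of $Q_{rs}$, and let $g=0$ outside $[x_m]^2$. The array $g$ is nonincreasing within each rectangle. Its values on $Q_{rs}$ are at least $A'_{rs}$, and its values on any other $Q_{r's'}$ with $r'\ge r$ and $s'\ge s$ are at most $A'_{rs}$. Thus $g\in\mathcal C_n$.

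Since $\E S(Q_{rs})=0$, the expected contribution of $Q_{rs}$ to $2\langle\xi,g\rangle-\|g\|_2^2$ is at least
\begin{equation}
2(A_{rs}-A'_{rs})\,\E M(Q_{rs})-A_{rs}^2|Q_{rs}|.\label{eq:contribution}
\end{equation}
There are $O_q(L^{7/4})$ pairs with $\min(r,s)\le L^{3/4}$. For each of them (\ref{eq:contribution}) is at least $-C_qL^{3/2}$, so together they lose only $o(L^{7/2})$.

For the other pairs, uniformly, $|Q_{rs}|\sim(q-1)^2q^{r+s}$, and the logarithm of the shorter side is asymptotic to $\min(r,s)\ln q$. By Theorem~\ref{main}, (\ref{eq:contribution}) equals
\[
\kappa^2\big(\min(r,s)\ln q\big)^{3/2}\big(c_q+o(1)\big),\qquad
c_q=(1-q^{-1/2})(q-1)-\frac{(q-1)^2}4.
\]
Summing and using (\ref{eq:integral}),
\[
\E\big(2\langle\xi,g\rangle-\|g\|_2^2\big)\ge\Big(\frac8{35}\,\frac{\kappa^2c_q}{(\ln q)^2}-o(1)\Big)L^{7/2}.
\]

Construct $g^*$ from $\xi^*$ in the same way. The array $g_{ij}-g^*_{n+1-i,n+1-j}$ belongs to $\mathcal C_n$. Its two parts have disjoint supports, so their contributions add. Finally, $c_q/(\ln q)^2\to1/4$ as $q\downarrow1$. Hence $\liminf\E\|\Pi_n\|_2^2/L^{7/2}\ge4\kappa^2/35$, which completes the proof. \qed

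\end{document}
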